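\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\mer}{mer}
\DeclareMathOperator{\score}{score}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A continuum limit for individual Pareto fronts in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nondominated sorting splits $n$ random points in $[0,1]^d$ into order $n^{1/d}$ Pareto fronts. Its Hamilton--Jacobi continuum limit locates the fronts, but counts their points only on average over many consecutive fronts. We prove a continuum limit for each individual front, for every $d\ge2$ and i.i.d.\ samples with a positive Lipschitz density. Almost surely, and uniformly in $k$, the rescaled counting measure of the $k$th front is asymptotic to an explicit measure on a level set of the viscosity solution. This gives the size of every front up to $o(n^{1-1/d})$, and a uniform limit for the rank of a point within its front by any one coordinate. For $d=2$ the rank limits solve, along level curves, the transport equations conjectured by Abbasi, Calder and Oberman. The proof uses no exact solvability. We show that near-optimal chains form separate families that gain added points independently, which reduces the comparison of consecutive fronts to an inequality for gamma quantiles.
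\end{abstract}

\section{Introduction}

Ranking data by several criteria at once is a basic task in optimization and machine learning. Nondominated sorting does so without assigning weights to the criteria. It extracts the Pareto-optimal points, then the Pareto-optimal points of the remainder, and continues until the data are exhausted. The resulting layers, called \emph{Pareto fronts}, drive selection in evolutionary algorithms~\cite{deb} and serve as scores in anomaly detection~\cite{hsiao}.

For large random samples, Calder, Esedo\=glu and Hero~\cite{ceh} proved that the fronts approach the level sets of the solution of a Hamilton--Jacobi equation. Abbasi, Calder and Oberman~\cite{aco} asked for the corresponding description of the points \emph{within} a front, since position within the front records the trade-off between the criteria. For two criteria they derived a pair of transport equations heuristically and used them to classify anomalies. They left open both the proof and the extension to more criteria.

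The difficulty is that a single front is microscopically thin. The Hamilton--Jacobi limit would be unchanged if, say, every even front held twice as many points as every odd front. In the plane one can study such questions through the explicit equilibria of Hammersley's particle system. For $d\ge3$ no such equilibria are known, and we know of no earlier asymptotic formula for the size of a single front at depth of order $n^{1/d}$, even for uniform samples.

In this paper we determine the limiting distribution of the points on every front, in all dimensions $d\geq 2$, for positive Lipschitz densities (Theorem~\ref{thm:main}). The solution of the Hamilton--Jacobi equation may have shocks, and no front is excluded. We deduce uniform limits for ranks within fronts (Theorem~\ref{thm:rank}). For these densities and $d=2$ they are the limits conjectured in~\cite{aco}. We also find that for uniform samples the largest front lies at the fraction $1/e$ of the total depth, whatever the dimension (Corollary~\ref{cor:unif}).

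Section~\ref{sec:prev} reviews earlier work and Section~\ref{sec:new} states the results. Section~\ref{sec:local} contains the main step, which shows that a front is locally no denser than the one before it. Section~\ref{sec:flat} shows that the depth function is nearly affine near most points of each front, and Section~\ref{sec:conv} completes the proofs.

\section{Previous work}\label{sec:prev}

\subsection{Nondominated sorting}

Throughout, $d\ge2$, and $X_1,X_2,\dots$ are i.i.d.\ with a Lipschitz density $f:[0,1]^d\to(0,\infty)$. We order $\R^d$ coordinatewise, write $x=(x',x_d)$ and $\one=(1,\dots,1)$, and let $\|\cdot\|$ be the maximum norm. Let $U_n(x)$ be the length of a longest chain among those of $X_1,\dots,X_n$ that are $\le x$. The $k$th Pareto front is
\[\F_k=\{X_i: i\le n,\ U_n(X_i)=k\}.\]
For uniform samples $n^{-1/d}U_n(\one)$ tends to a constant $c_d>0$~\cite{bw}, and $c_2=2$ (see~\cite{ad95}). Put $C_d=c_d/d$.

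\begin{theorem}[\cite{ceh,calder}]\label{thm:hj}
Almost surely $n^{-1/d}U_n\to C_du$ uniformly on $[0,1]^d$, where
\begin{equation}\label{eq:var}
u(x)=d\,\sup_\gamma\int_0^1 \big(f(\gamma(t))\,\dot\gamma_1(t)\cdots\dot\gamma_d(t)\big)^{1/d}\,dt,
\end{equation}
the supremum being over nondecreasing piecewise $C^1$ curves in $[0,x]$. The function $u$ is the continuous nondecreasing viscosity solution of $u_{x_1}\cdots u_{x_d}=f$ that vanishes on the coordinate hyperplanes.
\end{theorem}

Cook and Calder~\cite{cc} proved rates for this limit. Their errors span a power of $n$ consecutive fronts, so they do not resolve a single front.

\subsection{Individual fronts}

The first front has been studied since~\cite{bns}. It has only polylogarithmically many points. In the plane the fronts are the piles of patience sorting, whose sizes are discussed by Aldous and Diaconis~\cite{ad99}, and their local structure is described by Hammersley's process~\cite{ad95,cg}. In general dimension, Brightwell~\cite{br} showed that the largest antichain of a uniform sample has order $n^{1-1/d}$ points. Elvey Price and Park~\cite{ep} recently found the limit shape of a uniform sample conditioned to be an antichain, which is a different ensemble from ours.

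For $d=2$, order each front by the first coordinate. The conjecture of~\cite{aco}, posed for continuous $f$, is that the rank divided by $\sqrt n$ and the rank divided by the size of the front converge to the solutions of
\begin{equation}\label{eq:T}
\nabla v\cdot\nabla^\perp u=f,\quad v|_{x_2=1}=0,
\qquad\text{and}\qquad
v\,\nabla w\cdot\nabla^\perp u=wf,\quad w|_{x_1=1}=1,
\end{equation}
respectively. Here $\nabla^\perp u=(u_{x_2},-u_{x_1})$.

\subsection{Longest chains}

For a Poisson process $\Pi$ and $a\le b$, let $G(a,b)$ be the length of a longest chain in the box $(a,b]=\prod_i(a_i,b_i]$. Put $g(\zeta)=c_d(\zeta_1\cdots\zeta_d)^{1/d}$. For unit intensity and a box of volume $m^d$ with $m\ge2$, Bollob\'as and Brightwell~\cite{bb} proved that $|\E G-c_dm|\le Cm^{1/2}\log^{3/2}m$. Talagrand's inequality~\cite[Section 7.1]{tal} gives $\P(|G-\E G|\ge s)\le C\exp(-cs^2/(m+s))$.

We use these results in the following form. Suppose the intensity lies between $\kappa_-$ and $\kappa_+$ on a box with sides at most $r$. Then, with probability at least $1-Ce^{-c\sqrt r}$, all $a\le b$ in the box satisfy
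\begin{equation}\label{eq:conc}
\kappa_-^{1/d}g(b-a)-r^{3/4}\le G(a,b)\le \kappa_+^{1/d}g(b-a)+r^{3/4}.
\end{equation}
The constants depend only on $d$ and an upper bound for $\kappa_+$. To obtain \eqref{eq:conc}, compare with constant intensities, round $a$ and $b$ to a grid of mesh $r^{-d}$, and take a union bound.

We also use the Mecke formula~\cite[Theorem 4.1]{lp}: if $\Pi$ has intensity $\kappa$ and $F\geq0$, then $\E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\kappa\,\E F(z,\Pi)\,dz$. An event has \emph{overwhelming probability} if its failure probability decays faster than every power of the large parameter. We always discard the null event that two points share a coordinate.

\section{New continuum limits}\label{sec:new}

We first record the geometry of the level sets $\Sigma_\theta=\{x\in(0,1)^d:u(x)=\theta\}$.

\begin{lemma}\label{lem:u}
On each compact subset of $(0,1)^d$, the difference quotients of $u$ in the coordinate directions lie between two positive constants.
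\end{lemma}
\begin{proof}
Multiplying the $i$th coordinate of a curve in \eqref{eq:var} by $x_i/(x_i+s)$ shows that $u(x+se_i)-u(x)\le Cs/x_i$, since $f$ is positive and Lipschitz. Appending a segment shows that $u(x+\zeta)\ge u(x)+c(\zeta_1\cdots\zeta_d)^{1/d}$. Take $\zeta=se_i+\eps s\sum_{j\ne i}e_j$. The two bounds give $u(x+se_i)-u(x)\ge(c\eps^{1-1/d}-C\eps)s$, and we fix $\eps$ small.
\end{proof}

Thus $\Sigma_\theta$ is the graph $x_d=T_\theta(x')$ of a locally Lipschitz function on an open set $\Omega_\theta\subset\R^{d-1}$. It is nonempty exactly when $0<\theta<u(\one)$.

\begin{theorem}[Limit of every front]\label{thm:main}
Let $d\ge2$ and let $f$ be a positive Lipschitz density on $[0,1]^d$. For every $\theta\ge0$, the function $u$ is differentiable $\mathcal H^{d-1}$-almost everywhere on $\Sigma_\theta$, and
\begin{equation}\label{eq:mu}
\boxed{\ \mu_\theta=\frac{f}{C_d|\nabla u|}\,\mathcal H^{d-1}\big|_{\Sigma_\theta}\ }
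\end{equation}
is a finite measure that is weakly continuous in $\theta$. Almost surely, for every $\varphi\in C([0,1]^d)$,
\[\lim_{n\to\infty}\ \sup_{k\ge1}\Big|\,n^{-\frac{d-1}d}\sum_{X\in\F_k}\varphi(X)-\int\varphi\,d\mu_{k/(C_dn^{1/d})}\Big|=0.\]
\end{theorem}

Fix a nonempty proper subset $S\subset\{1,\dots,d\}$ of the criteria. For $X\in\F_k$ define
\[V_n(X)=\#\{Y\in\F_k: Y_i\le X_i\text{ for all }i\in S\},\qquad W_n(X)=\frac{V_n(X)}{\#\F_k},\]
where the subscripts $i$ denote coordinates. For $S=\{1\}$ these are the rank and the normalized rank by the first criterion, as in~\cite{aco}. Define also
\[v(x)=\mu_{u(x)}\{y:y_i\le x_i\text{ for all }i\in S\},\qquad w(x)=\frac{v(x)}{\mu_{u(x)}([0,1]^d)},\]
the latter when $0<u(x)<u(\one)$.

\begin{theorem}[Ranks within fronts]\label{thm:rank}
Under the assumptions of Theorem~\ref{thm:main}, $v$ and $w$ are continuous. Almost surely,
\[\max_{j\le n}\big|n^{-\frac{d-1}d}V_n(X_j)-v(X_j)\big|\to0,\]
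and $W_n-w\to0$ uniformly over the sample points in any compact subset of $\{0<u<u(\one)\}$.
\end{theorem}

The projection of $\mu_\theta$ to $\Omega_\theta$ has density $f/(C_du_{x_d})$. So when $S=\{1,\dots,d-1\}$, the function $v$ solves the linear equation
\begin{equation}\label{eq:Td}
\boxed{\ D_1\cdots D_{d-1}v=\frac{f}{C_du_{x_d}},\qquad v|_{x_d=1}=0.\ }
\end{equation}
Here $D_i=\partial_{x_i}-(u_{x_i}/u_{x_d})\partial_{x_d}$ stands for differentiation of $y\mapsto v(y,T_\theta(y))$ in $y_i$, and the equation holds in the sense of distributions on every $\Omega_\theta$. For $d=2$ we have $C_2=1$, and \eqref{eq:Td} is the first equation in \eqref{eq:T}, read along level curves. The second follows because $w$ is a constant multiple of $v$ on each level curve.

\begin{corollary}[Uniform samples]\label{cor:unif}
Let $f=1$ and $s=\min\{k/(c_dn^{1/d}),1\}$. Almost surely, uniformly in $k\geq1$,
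\[n^{-\frac{d-1}d}\,\#\F_k=\frac{d^d}{(d-1)!\,c_d}\Big(s\log\frac1s\Big)^{d-1}+o(1).\]
Every largest front has index $(c_d/e+o(1))n^{1/d}$ and size $\big(\frac{d^de^{1-d}}{(d-1)!\,c_d}+o(1)\big)n^{1-1/d}$. For $S=\{1\}$,
\[w(x)=\Big(\frac{\log x_2+\dots+\log x_d}{\log x_1+\dots+\log x_d}\Big)^{d-1}.\]
\end{corollary}
\begin{proof}
Here $u=d(x_1\cdots x_d)^{1/d}$. By the coarea formula, the measures $C_d\mu_\theta$ disintegrate Lebesgue measure over the values of $u$. Under Lebesgue measure the variables $-\log x_i$ are independent exponentials. Their sum has a gamma density, and given the sum they are uniform on a simplex. The formulas follow, and $s\log(1/s)$ has its unique maximum at $s=1/e$.
\end{proof}

Several ideas in the proof have precedents. Viewing near-optimal states as particles that receive independent increments comes from stochastic stability in spin glasses~\cite{ac,ra}. Comparing consecutive terms of a sequence by inserting local patterns goes back to Kesten~\cite{kesten}. The control of directions in Section~\ref{sec:flat} follows Newman's straightness argument~\cite{newman}.

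\section{Comparison of consecutive fronts}\label{sec:local}

We call $x_d$ \emph{time}. Let $D=(-4\ell,0]^{d-1}$, let $h:D\to\Z$ be nondecreasing, and let $\Pi$ be a Poisson process of constant intensity $\kappa$ on $D\times(0,\infty)$. Given $t>0$, a \emph{path} is a chain in $\Pi\cap(D\times(0,t])$. Its \emph{score} is its number of points plus $h(x')$, where $x$ is its first point. The empty path has score $h(0)$. Deleting a point lowers a score by at most one. Let $L=L(t)$ be the largest score. The \emph{deficit} of a path is $L$ minus its score.

\begin{proposition}\label{prop:local}
For every $\eps>0$ there are $\delta,\ell_0>0$ with the following property. If $\ell\ge\ell_0$, $k\in\Z$, and
\[|\kappa C_d^d-1|\le\delta,\qquad \sup_{y\in D}\Big|h(y)-\sum_i y_i\Big|\le\delta\ell,\qquad |k-\tfrac32\ell|\le\tfrac14\ell,\]
then
\[\int_\ell^{2\ell}\P(L(t)=k)\,dt\le\int_\ell^{2\ell}\P(L(t)=k-1)\,dt+\eps.\]
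\end{proposition}

For the proof we take a sequence of such data with $\ell\to\infty$ and $\delta\to0$. Let $\M$ be the product of Lebesgue measure on $t\in[\ell,2\ell]$ with $\P$. We must show that
\begin{equation}\label{eq:goal}
\limsup\big(\M(L=k)-\M(L=k-1)\big)\le0.
\end{equation}
In this section $c,c_0,C$ depend only on $d$.

\subsection{Tubes and sprinkling}

The \emph{tube} of a path is the set of locations in $D\times(0,t]$ that are comparable with all its points. For a time interval $I$, we say that a location is \emph{in $I$} if its time is, and we write $B|_I$ for the part of a set $B$ in $I$. Two paths \emph{meet} at $z$ if both tubes contain $z$.

\begin{lemma}\label{lem:reg}
There is $c_0>0$ such that, for each fixed $\eta>0$, the following holds with overwhelming probability for all $t\in[\ell,3\ell]$. First, $|L(t)-t|\le\eta\ell$. Second, if a path has deficit at most $1/\eta$ and $I\subset(0,t]$ is an interval with $|I|\ge\eta\ell$, then the path has between $|I|$ and $2d|I|$ points in $I$, and its tube has volume at least $c_0|I|$ in $I$.
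\end{lemma}
\begin{proof}
Let $\Delta(\zeta)=\sum_i\zeta_i-d(\zeta_1\cdots\zeta_d)^{1/d}$. This is nonnegative on $[0,\infty)^d$ and vanishes only on multiples of $\one$. By \eqref{eq:conc}, uniformly in the region considered,
\[G(a,b)=\sum_i(b_i-a_i)-\Delta(b-a)+o(\ell).\]
Starting at $(-t,\dots,-t,0)$ gives $L(t)\ge t-o(\ell)$. Interpolate a path by a monotone curve that starts at time $0$ directly below its first point and ends at $(0,t)$. Cut the curve at the ends of $I$, and let $\zeta^1,\zeta^2,\zeta^3$ be the three displacements. The score is at most $t-\sum_j\Delta(\zeta^j)+o(\ell)$. Hence $L(t)=t+o(\ell)$. If the deficit is bounded, each piece is optimal up to $o(\ell)$ and $\zeta^2=|I|\one+o(\ell)$. So the path has $d|I|+o(\ell)$ points in $I$.

Call these points $x^0<\dots<x^m$. Then $m\ge|I|$ and $\sum_i(x^m_i-x^0_i)\le2dm$. The tube contains the boxes $(x^{j-1},x^j]$. The expected number of chains satisfying the last inequality and $\sum_j\vol(x^{j-1},x^j]\le c_0m$ is at most
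\[C\ell^de^{(2d+1)m}\Big(\kappa\int_{(0,\infty)^d}e^{-\sum_i\zeta_i-\zeta_1\cdots\zeta_d/c_0}\,d\zeta\Big)^m\le C\ell^de^{-m}\]
when $c_0$ is small. Sum over $m\ge\eta\ell$.
\end{proof}

We call such configurations \emph{regular}. We choose $\eta$ after all other parameters except $\ell$, so that the lemma covers every interval and deficit used below. The irregular configurations have $\M$-measure $o(1)$.

Two observations will be used repeatedly. If a path has a point in $I$, then its tube before $I$ does not depend on its points after $I$, and conversely, and locations in its tube on opposite sides of $I$ are comparable. Also, if two paths meet at $z$ after their first points, we can \emph{splice} them: keep the points of one that are $\le z$ and the points of the other that are not. The two possible splices have the same total score as the original paths. So the deficit of a splice is at most the sum of the original deficits.

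Given a probability density $\psi$ on $(\ell/2,\ell]$ and $\lambda\ge0$, \emph{sprinkling} means adding an independent Poisson process of intensity $\kappa\lambda\psi(x_d)$. Let $L^\lambda$ be the new largest score. The time change $s\mapsto s+\lambda\int_0^s\psi$ preserves scores and makes the intensity constant again. Thus, whatever $\psi$ is,
\begin{equation}\label{eq:shift}
L^\lambda(t)\text{ has the law of }L(t+\lambda)\qquad(t\ge\ell).
\end{equation}
Since $\P(L(t)\ge j)$ is nondecreasing in $t$, it follows that
\begin{equation}\label{eq:flux}
\int_\ell^{3\ell}\P\big(L(t)<j\le L^\lambda(t)\big)\,dt\le\lambda\qquad(j\in\Z).
\end{equation}
For $\lambda=1$ and uniform $\psi$, a regular configuration receives a point in the tube of an optimal path with probability at least $c$. Hence $\int_\ell^{3\ell}\P(L(t)=j)\,dt\le C$ for all $j$. Together with \eqref{eq:shift} and the first part of Lemma~\ref{lem:reg}, this gives, uniformly in $\psi$ and in bounded $\lambda\geq0$,
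\begin{equation}\label{eq:mass}
\M(L^\lambda=j)\le C\quad(j\in\Z),\qquad \M(L^\lambda=j)=\M(L=j)+o(1)\quad(j=k-1,k).
\end{equation}

\subsection{Families of near-optimal paths}

We now use the freedom in $\psi$ to find a time window in which sprinkling acts simply. Divide a window $J$ into $q\ge8$ equal \emph{cells} $I_1,\dots,I_q$, and call $I_3,\dots,I_{q-2}$ \emph{inner}. A list of inner cells is \emph{spread} if its indices differ pairwise by at least $4$. A set of locations is spread if the list of their cells is.

\begin{lemma}\label{lem:fam}
Given an integer $K\ge1$ and $\alpha\in(0,1)$, there is $A$ such that the following holds for each fixed $q\ge8$ and all large $\ell$. There is a deterministic window $J\subset(\ell/2,\ell]$, with $|J|/\ell$ bounded below independently of $\ell$, such that on $\{k-K\le L\le k\}$, outside a set of $\M$-measure $C\alpha$, there are $m\le A$, integers $H_1,\dots,H_m$ with maximum $L$, and disjoint sets $B_1,\dots,B_m$ with these properties.
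\begin{enumerate}
\item[(i)] If $Z\subset B_i$ is spread, then $\Pi\cup Z$ contains a path of score $H_i+\#Z$.
\item[(ii)] If $\gamma$ is a path, $Z$ is spread, $\#Z\le K$, and $\gamma\cup Z$ is a chain of score at least $L$, then this score is at most $\max_i\big(H_i+\#(Z\cap B_i)\big)$.
\item[(iii)] For every $i$ and every inner cell $I$, $\vol(B_i|_I)\ge c_0|I|$. Moreover
\[\sum_{I\text{ inner}}\min\{\vol(B_i|_I)/|J|,1\}\le A.\]
\end{enumerate}
In (i) and (ii), $Z$ is disjoint from $\Pi$.
\end{lemma}

\begin{proof}
Let $\Q$ be the restriction of $\M$ to $\{k-K\le L\le k+1\}$. Its mass is at most $CK$ by \eqref{eq:mass}.

\emph{Step 1: Few paths avoid each other.} Put $\lambda_0=\alpha/(2K+4)$. Call an interval $I\subset(\ell/2,\ell]$ \emph{quiet} if uniform sprinkling on $I$ with $\lambda=\lambda_0$ increases $L$ with conditional probability at most $1/2$. By \eqref{eq:flux}, $\Q(I\text{ is not quiet})\le\alpha$.

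In a regular configuration take a path of deficit at most $K$, and split $I$ into $2K+1$ equal parts. Its tube receives a point in each odd part with probability at least $(1-e^{-c\lambda_0/(2K+1)})^{K+1}$, and then $L$ increases. These events are independent for paths that do not meet in $I$. So a quiet $I$ admits at most $A_1=A_1(K,\alpha)$ such paths with no two meeting in $I$.

\emph{Step 2: Choice of the window.} Let $\wid(I)$ be the largest number of paths of deficit at most $K$ with no two meeting in $I$, truncated at $A_1+1$. Given an interval $J^+\supset I$, say that two paths \emph{merge across $I$} if they have no common point in the part of $J^+$ before $I$, and have the same points at all times after $I$. Let $\mer(I)$ be the least total deficit of such a pair, truncated at $5K+1$. Both $\wid$ and $\mer$ are nonincreasing as $I$ grows. Along a nested sequence of intervals they therefore change at most $A_1+1$ and $5K+1$ times, respectively.

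Let $J_0=(\ell/2,\ell]$, and let $J_{j+1}$ be a uniformly chosen one of the $q$ cells of $J_j$. We use the product of $\Q$ and the law of these choices. Take integers $a,a'$ large in terms of $K,\alpha,q$. By the pigeonhole principle there is $j_0\in\{0,a,\dots,(a'-1)a\}$ for which $\{\wid(J_{j_0})\ne\wid(J_{j_0+a})\}$ has measure at most $\alpha/q$. With $J^+=J_{j_0}$, there is then $j\in[j_0,j_0+a)$ for which $\{\mer(J_j)\ne\mer(J_{j+1})\}$ has measure at most $\alpha/q$. Sum over the $q$ choices of $J_{j+1}$ and average over $J_j$. We obtain deterministic intervals $J\subset J^+$, with $|J|\ge q^{-aa'}\ell/2$, such that
\[\mathcal S=\{\wid(I)=\wid(J^+)\text{ and }\mer(I)=\mer(J)\text{ for all cells $I$ of }J\}\]
satisfies $\Q(\mathcal S^c)\le2\alpha$.

\emph{Step 3: Near-optimal paths do not merge.} Let $\mathcal E$ be the part of $\mathcal S$ on which the configuration is regular, $k-K\le L\le k$ and $\mer(J)\le5K$. On $\mathcal E$ choose an optimal pair merging across $I_1$. Its two tubes agree in $I_3$, where their volume is at least $c_0|I_3|$. Add to $\Pi$ a point $z$ of this set.

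The best total score of a pair merging across $I_1$ rises by exactly $2$. The best total score of a pair merging across $I_4$ rises by at most $1$, because only one path of such a pair may use $z$. The two totals were equal, and $L$ rises by at most $1$. So in the new configuration $\mer(I_1)\le5K$ and $\mer(I_1)<\mer(I_4)$. The new configuration therefore lies in $\mathcal S^c\cap\{k-K\le L\le k+1\}$.

In the new configuration, $z$ lies on both paths of \emph{every} optimal pair merging across $I_1$, and one such path has at most $2d|I_3|+1$ points in $I_3$. A given configuration thus arises from at most $2d|I_3|+1$ choices of $z$. By the Mecke formula,
\[\kappa c_0|I_3|\,\M(\mathcal E)\le(2d|I_3|+1)\,\Q(\mathcal S^c),\]
so $\M(\mathcal E)\le C\alpha$. We may now assume that the configuration is regular, $\mathcal S$ holds, $J$ is quiet and $\mer(J)>5K$.

\emph{Step 4: The families.} By monotonicity and Step 1, $\wid$ has one value $m\le A_1$ on $J^+$, on $J$ and on all cells. Fix paths $\Gamma_1,\dots,\Gamma_m$ of deficit at most $K$, no two meeting in $J^+$. We claim:
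\begin{quote}
($*$) A path $\gamma$ of deficit at most $2K$ cannot meet $\Gamma_i$ in $I_a$ and $\Gamma_j$ in $I_b$ if $i\ne j$ and $b\ge a+2$.
\end{quote}
Otherwise, follow $\Gamma_i$, then $\gamma$, then $\Gamma_j$. This path has deficit at most $4K$ and merges with $\Gamma_j$ across $J$, contradicting $\mer(J)>5K$.

Since $m$ is maximal in each cell, a path of deficit at most $K$ meets some $\Gamma_i$ in each cell. For any two cells there is a third whose index differs from both by at least $2$. So by ($*$) the path meets exactly one $\Gamma_i$ in $J$, and we assign it to \emph{family} $i$.

Two members of family $i$ meet in every cell. Otherwise they and the $\Gamma_j$ with $j\ne i$ would be $m+1$ paths with no two meeting in that cell. Members of different families do not meet in an inner cell, since their splice would violate ($*$) in $I_1$ and $I_q$.

Let $H_i\ge L-K$ be the largest score in family $i$, and call the members attaining it \emph{best}. Let $B_i$ be the union of their tubes, restricted to the inner cells. The $B_i$ are disjoint. Any path of score at least $H_i$ belongs to some family, so:
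\begin{quote}
($**$) A path that shares a point of an inner cell with a member of family $i$ has score at most $H_i$, with equality only if it is a best member of family $i$.
\end{quote}

\emph{Step 5: The three properties.} List a spread set $Z$ as $z_1,\dots,z_s$ in order of time. For (i), suppose that one best member has $z_1,\dots,z_{a-1}$ in its tube and another has $z_a$ in its tube. Splice them in the second cell after that of $z_{a-1}$. The two splices have total score $2H_i$, so both are best by ($**$). Regularity supplies points in the cells on either side of the splice, so one of the splices has $z_1,\dots,z_a$ in its tube. By induction some best member has all of $Z$ in its tube. It has points between consecutive $z_a$, so adding $Z$ gives a chain.

For (ii), the path $\gamma$ has deficit at most $K$ and lies in some family $i$. We may assume $s\geq1$. Take a best member $\Gamma$. For $a<s$, cut $\gamma$ and $\Gamma$ where they meet in the second cell after that of $z_a$. Let $\gamma_a$ be $\Gamma$ with its $a$th piece replaced by that of $\gamma$. This is a path with $z_a$ in its tube, and
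\[\score(\gamma)-H_i=\sum_{a=1}^s\big(\score(\gamma_a)-H_i\big).\]
By ($**$) each summand is at most $0$, and at most $-1$ if $z_a\notin B_i$. This proves (ii).

The lower bound in (iii) is regularity. For the upper bound, sprinkle uniformly on $J$ with $\lambda=\lambda_0$. The sets $B_i|_I$ are hit independently, with probabilities at least $c\lambda_0\min\{\vol(B_i|_I)/|J|,1\}$. If $4K+1$ of them are hit, then $K+1$ of the hits are spread, and $L$ increases by (i). As $J$ is quiet, Chebyshev's inequality bounds the expected number of sets hit by $CK$. This gives a bound $A$ that does not depend on $q$.
\end{proof}

\subsection{A race between Poisson processes}

Lemma~\ref{lem:fam} suggests that $L^\lambda$ behaves like a maximum of independent Poisson processes. We show that on a logarithmic time scale such a maximum spends no longer at level $k$ than at level $k-1$, up to a boundary term.

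\begin{lemma}\label{lem:race}
Let $P_1,\dots,P_m$ be independent Poisson counting processes with rates $\beta_i\ge\beta>0$, let $H_i\le k$ be integers, and put $\widehat L^\lambda=\max_i(H_i+P_i(\lambda))$. Then for all $\Lambda>1$,
\[\int_1^\Lambda\big(\P(\widehat L^\lambda=k)-\P(\widehat L^\lambda=k-1)\big)\frac{d\lambda}\lambda\le C_\beta\sum_{\lambda\in\{0,1\}}\P\big(\widehat L^\lambda\in\{k-1,k\}\big),\]
where $C_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Let $x_j=x_j(\omega)$ be the $\omega$-quantile of the gamma law with shape $j\ge1$. We first show that
\begin{equation}\label{eq:gamma}
j\mapsto\log x_j\text{ is concave},\qquad x_{j+1}\le e\max\{x_j,1\}.
\end{equation}
(For a related result on beta quantiles see~\cite{ask}.) Equating the distribution functions at $x_j$ and $x_{j+1}$ gives
\[\int_{x_j}^{x_{j+1}}\frac{x^{j-1}e^{-x}}{(j-1)!}\,dx=\frac{x_{j+1}^je^{-x_{j+1}}}{j!}.\]
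With $a_j=\log(x_{j+1}/x_j)$ and $x=x_{j+1}e^{-s}$, this becomes
\[j\int_0^{a_j}\exp\big(-js+x_{j+1}(1-e^{-s})\big)\,ds=1.\]
On $[0,a_j]$ we have $x_js\le x_{j+1}(1-e^{-s})\le x_{j+1}s$. The solution $b$ of $j\int_0^be^{(x-j)s}ds=1$ is
\[b(j,x)=\frac{\log x-\log j}{x-j}=\int_0^1\frac{ds}{(1-s)j+sx},\]
which decreases in both arguments. Hence $b(j,x_{j+1})\le a_j\le b(j,x_j)$, and so
\[a_{j+1}\le b(j+1,x_{j+1})\le b(j,x_{j+1})\le a_j.\]
Also $a_j\le b(1,x_j)\le1+\log_+(1/x_j)$. This proves \eqref{eq:gamma}.

If $\widehat L^0\ge k-1$, the integral in the lemma is at most the mean hitting time of $k+1$, which is at most $2/\beta$. Otherwise take independent uniform variables $\omega_i$ and set
\[\sigma_j=\min_i x_{j-H_i}(\omega_i)/\beta_i,\qquad j=k-1,k,k+1.\]
Each $\sigma_j$ has the law of the hitting time of $j$, and they increase with $j$. Therefore $\P(\widehat L^\lambda=j)=\P(\sigma_j\le\lambda<\sigma_{j+1})$ for $j=k-1,k$. The integral is thus the expected difference between the $d\lambda/\lambda$-measures of $[\sigma_k,\sigma_{k+1})\cap[1,\Lambda]$ and $[\sigma_{k-1},\sigma_k)\cap[1,\Lambda]$.

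A minimum of concave sequences is concave, so $\sigma_{k+1}/\sigma_k\le\sigma_k/\sigma_{k-1}$. The difference is therefore nonpositive unless $\sigma_{k-1}\le1<\sigma_{k+1}$. That event has probability $\P(\widehat L^1\in\{k-1,k\})$, and on it \eqref{eq:gamma} bounds the difference by $\log\sigma_{k+1}\le2+\log_+(1/\beta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

We choose parameters in the order $\Lambda,K,\alpha,r,q$, and then let $\ell\to\infty$. Take $A$ and $J$ from Lemma~\ref{lem:fam}. Pick $r$ inner cells $I^1,\dots,I^r$ independently and uniformly, and sprinkle with
\[\psi=\sum_{a=1}^r\pi_a\frac{1_{I^a}}{|I^a|},\qquad \pi_a=\frac{1/a}{1+\frac12+\dots+\frac1r}.\]
We couple all values of $\lambda$ by letting the points arrive as a Poisson process in $\lambda$, and we include this extra randomness in $\M$.

Let $\mathcal G$ be the event that $k-K\le L\le k$, the conclusions of Lemma~\ref{lem:fam} hold, and $I^1,\dots,I^r$ are spread. Then
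\begin{equation}\label{eq:e1}
\M\big(\{k-K\le L\le k\}\setminus\mathcal G\big)\le C\alpha+CKr^2/q.
\end{equation}
On $\mathcal G$ let $P_i(\lambda)$ count the sprinkled points in $B_i$, and put $\widehat L^\lambda=\max_i(H_i+P_i(\lambda))$. Given $t$, $\Pi$ and the cells, the $P_i$ are independent Poisson processes with rates at least $\kappa c_0$. Fix $\lambda\le\Lambda$. We compare $L^\lambda$ with $\widehat L^\lambda$.

By (i), $L^\lambda\ge\widehat L^\lambda$ on $\mathcal G$ unless some $B_i|_{I^a}$ receives two points. Let $\chi=\vol(B_i|_I)/|I|$ for a uniform inner cell $I$. Averaging over $I$, (iii) gives $\E\min\{\chi,q\}\le2A$. Since $\sum_{a\ge1}\min\{x/a,1\}^2\le2x$, the conditional probability of such a double hit for a given $i$ is at most
\[\sum_{a=1}^r\E\min\{\kappa\Lambda\pi_a\chi,1\}^2\le\E\min\Big\{\frac{C\Lambda\chi}{\log r},r\Big\}\le\frac{C\Lambda A}{\log r},\]
provided $q\ge r\log r$. Hence
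\begin{equation}\label{eq:e2}
\M\big(\mathcal G,\ L^\lambda<\widehat L^\lambda\big)\le CK\Lambda A^2/\log r.
\end{equation}

For the other inequality, choose an optimal path of the combined configuration without looking at which points were sprinkled. Let $Z$ be its set of sprinkled points, so that $L^\lambda-L\le\#Z$. By Lemma~\ref{lem:reg} and the time change in \eqref{eq:shift}, outside a set of measure $o(1)$ this path has at most $3d|I^a|$ points in each $I^a$. Given the cells and the combined configuration, points are sprinkled independently with probabilities at most $\lambda\psi(x_d)$. So the conditional probability that $\#Z\ge s$ is at most $(3d\Lambda)^s/s!$. If the cells are spread, the conditional probability that $Z$ is not spread is at most $\sum_a(3d\Lambda\pi_a)^2\le C\Lambda^2/\log^2r$.

Let $\mathcal B$ be the event that $L\le k$, $L^\lambda\ge k-1$, and either $\#Z\ge K$ or the cells are spread but $Z$ is not. If $L\le k$ and $L^\lambda=k+j$, then $\#Z\ge j$. Summing over $j\ge-1$ and using \eqref{eq:mass}, we get
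\begin{equation}\label{eq:e3}
\M(\mathcal B)\le CK\sum_{s\ge K}\frac{(3d\Lambda)^s}{s!}+\frac{CK\Lambda^2}{\log^2r}+o(1).
\end{equation}
Outside $\mathcal B$, the condition $L^\lambda\in\{k-1,k\}$ implies $k-K\le L\le k$. On $\mathcal G\setminus\mathcal B$, the condition $L^\lambda\ge k-1$ implies $L^\lambda\le\widehat L^\lambda$, by (ii). Thus for $j=k-1,k$ the events $\{L^\lambda=j\}$ and $\mathcal G\cap\{\widehat L^\lambda=j\}$ agree outside the sets in \eqref{eq:e1}--\eqref{eq:e3}.

Given $\Lambda>1$ and $\tau\in(0,1)$, take $K$ large, then $\alpha$ small, then $r$ large, then $q$ large. With \eqref{eq:mass} we obtain, for large $\ell$,
\[\big|\M(L=j)-\M(\mathcal G,\ \widehat L^\lambda=j)\big|\le\tau\qquad(j=k-1,k;\ 0\le\lambda\le\Lambda).\]
Now integrate Lemma~\ref{lem:race} over $\mathcal G$. The result is
\[\big(\M(L=k)-\M(L=k-1)-2\tau\big)\log\Lambda\le C,\]
where $C$ depends only on $d$. Since $\tau$ and $\Lambda$ are arbitrary, \eqref{eq:goal} follows.\qed

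\section{Local flatness}\label{sec:flat}

We return to the density $f$. Put $N=n^{1/d}$, let $\Pi$ be a Poisson process on $[0,N]^d$ with intensity $f(x/N)$, and let $U(x)=G(0,x)$. Constants may now depend on $f$.

\subsection{Typical points}

Put $\eps_r=r^{-1/4}+r/N$. A dyadic cube $Q$ of side $r\in[1,2N]$ is \emph{good} if, for all $x$ and all $a\le b$ in $3Q\cap[0,N]^d$,
\begin{equation}\label{eq:good}
\begin{aligned}
\big|G(a,b)-f(x/N)^{1/d}g(b-a)\big|&\le C_0r\eps_r,\\
\big|\#(\Pi\cap(a,b])-f(x/N)\vol(a,b]\big|&\le C_0r^d\eps_r.
\end{aligned}
\end{equation}
Here $3Q$ is the concentric cube of side $3r$. For a suitable $C_0$, a cube is bad with probability at most $Ce^{-c\sqrt r}$. This follows from \eqref{eq:conc} and the same grid argument for Poisson counts. A location is \emph{$R$-typical} if every dyadic cube that contains it and has side in $[R,2N]$ is good.

Call a set \emph{thin} if it contains no two points with $x_i<y_i$ for all $i$. Every front is thin. Part (a) below is a form of the width bound in~\cite{br}.

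\begin{lemma}\label{lem:thin}
(a) For a Poisson process of bounded intensity in a box of volume $m^d\ge1$, the probability that some thin subset has more than $Cm^{d-1}$ points is at most $e^{-m^{d-1}}$.

(b) There is $R_*$ such that, with overwhelming probability, for all thin $\mathcal A\subset[0,N]^d$ and all $R\ge R_*$, the locations of $\mathcal A$ that are not $R$-typical are covered by dyadic cubes of sides $r_i\ge R$ with $\sum_ir_i^{d-1}\le CR^{-1/4}N^{d-1}$.

(c) For each fixed $R\ge R_*$, with overwhelming probability every thin subset of $\Pi$ has at most $(\log R)^{-1/2}N^{d-1}$ points that are not $R$-typical.
\end{lemma}
\begin{proof}
In a grid of $m^d$ half-open cubes, the indices of the cubes met by a thin set form a thin subset of $\{1,\dots,m\}^d$. Each such index is the last element, on its line in direction $\one$, of the down-set that these indices generate. There are at most $dm^{d-1}$ such lines. There are at most $4^{m^{d-1}}$ down-sets, because each two-dimensional slice of a down-set is bounded by a lattice path. So a thin set meets at most $dm^{d-1}$ cubes, and there are at most $e^{Cm^{d-1}}$ possibilities for the collection of cubes it meets.

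For (a), rescale the coordinates so that the box is a cube of side $m$, and apply the Poisson tail bound to each possible collection of unit cubes.

For (b), fix a dyadic $r\in[R_*,2N]$. Suppose a thin set meets more than $r^{-1/4}(N/r)^{d-1}$ bad cubes of side $r$. At least a fraction $3^{-d}$ of them have disjoint triples $3Q$, and such cubes are bad independently. For large $R_*$ the probability is therefore at most
\[\exp\big((C-cr^{1/4})(N/r)^{d-1}\big)\le\exp(-cN^{1/4}).\]
Take a union bound over $r$, and sum $r^{-1/4}N^{d-1}$ over dyadic $r\ge R$.

For (c), by (b) and the first paragraph the points in question occupy at most $CR^{-1/4}N^{d-1}$ unit cubes. There are at most $e^{CN^{d-1}}$ possible collections of cubes. With $s=(\log R)^{-1/2}$, a given collection holds more than $sN^{d-1}$ points with probability at most $(CR^{-1/4}/s)^{sN^{d-1}}$. This suffices when $R_*$ is large.
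\end{proof}

\subsection{The depth function near a typical point}

The next lemma is deterministic. It applies to any sequence of configurations for which $U(N\,\cdot)/N\to C_du$ uniformly.

\begin{lemma}\label{lem:flat}
Let $T_\theta$ be differentiable at $\bar y$ and put $\bar x=(\bar y,T_\theta(\bar y))$. Let $\bar p$ be the normal to $\Sigma_\theta$ at $\bar x$ with positive coordinates and $\bar p_1\cdots\bar p_d=C_d^df(\bar x)$. For each $\delta>0$ there are a neighborhood $O$ of $\bar x$ and $R_0,\eta_1>0$ such that, for large $N$, all $R\in[R_0,\eta_1N]$ and all $R$-typical $x\in NO$,
\[|U(x+\zeta)-U(x)-\bar p\cdot\zeta|\le\delta R\qquad\text{whenever }\|\zeta\|\le R.\]
\end{lemma}
\begin{proof}
Constants may depend on $\bar x$. Let $\|z-x\|\le R$ and put $\phi=f(x/N)^{1/d}$. Fix a longest chain below $z$. Let $z_j$ be its point with exactly $j$ successors, and let $\xi_j=(z-z_j)/j$. Then
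\[U(z)-U(z_j)=G(z_j,z)=G(z_{2j},z_j)=j.\]
Below, $j$ ranges over powers of two in $[R,\eta_0N]$, where $\eta_0$ is a small constant.

\emph{The directions $\xi_j$ vary little.} For the largest $j$ and large $N$, uniform convergence gives $C_d\big(u(z/N)-u(z_j/N)\big)\le2j/N$. By Lemma~\ref{lem:u} and monotonicity, $\|\xi_j\|\le A_0$, with $A_0$ independent of the small constant $\eta_0$. We proceed downwards. If $\|\xi_{2j}\|\le2A_0$, then by \eqref{eq:good} the three numbers
\[\phi g(z-z_j),\qquad\phi g(z_j-z_{2j}),\qquad\tfrac12\phi g(z-z_{2j})\]
all equal $j(1+O(\eps_j))$. With $a_i=(z-z_j)_i/(z-z_{2j})_i$, this gives $\prod_i4a_i(1-a_i)=1+O(\eps_j)$. Each factor equals $1-(2a_i-1)^2$. Hence
\[(\xi_j)_i/(\xi_{2j})_i=2a_i=1+O(\sqrt{\eps_j}).\]
The sum of $\sqrt{\eps_j}$ over all our $j$ is at most $C(R_0^{-1/8}+\eta_0^{1/2})$. For large $R_0$ and small $\eta_0$, the bound $\|\xi_j\|\le2A_0$ thus persists down to $j\ge R$. Since $\phi g(\xi_j)=1+O(\eps_j)$, the $\xi_j$ stay in a fixed compact subset of $(0,\infty)^d$. Put $p_j=\phi\nabla g(\xi_j)$. The product of the coordinates of $p_j$ is $C_d^df(x/N)$, and
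\begin{equation}\label{eq:cauchy}
\|p_j-p_{j'}\|\le C\big(j^{-1/8}+(j'/N)^{1/2}\big)\qquad(j\le j').
\end{equation}

\emph{A supporting plane.} If $\|\zeta\|\le cj$, then $U(z+\zeta)\ge U(z_j)+G(z_j,z+\zeta)$. By \eqref{eq:good} and Taylor's formula for $g$,
\begin{equation}\label{eq:supp}
U(z+\zeta)\ge U(z)+p_j\cdot\zeta-C\big(\|\zeta\|^2/j+j\eps_j\big).
\end{equation}

\emph{Its slope.} Take $\eta<\eta_0$ small, and let $\eta_1$ and the radius of $O$ be at most $\eta^2$. Use \eqref{eq:supp} with $j\in(\eta N/2,\eta N]$ and $\zeta=N\eta^{3/2}e$, where $\|e\|\le1$. For large $N$, uniform convergence and Lemma~\ref{lem:u} give
\[C_d\eta^{-3/2}\big(u(\bar x+\eta^{3/2}e)-u(\bar x)\big)\ge p_j\cdot e-C\eta^{1/2}.\]
The left side vanishes when $\bar x+\eta^{3/2}e\in\Sigma_\theta$. As $\eta\to0$, such $e$ approximate all tangent vectors of norm at most $1/2$. So the tangential part of $p_j$ tends to zero, uniformly in $x,z$ and large $N$. The product of its coordinates then forces $p_j\to\bar p$. By \eqref{eq:cauchy}, for small $\eta$ and large $R_0$ we have $\|p_j-\bar p\|\le\delta/(2d)$ for all $j\in[R,\eta N]$.

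Finally take $j\in[BR,2BR)$. For $\|\zeta\|\le R$ the error in \eqref{eq:supp} is at most $CR(B^{-1}+B\eps_j)$. Choose $B$ large, and then increase $R_0$ and decrease $\eta_1$, so that this is at most $\delta R/2$ and $j\le\eta N$. Then $U(z+\zeta)\ge U(z)+\bar p\cdot\zeta-\delta R$. Apply this to the pairs $(x,\zeta)$ and $(x+\zeta,-\zeta)$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditioned on having $n$ points, which has probability at least $cn^{-1/2}$, the process $\Pi$ is distributed as $\{NX_1,\dots,NX_n\}$. By the Borel--Cantelli lemma, any property that $\Pi$ has with overwhelming probability holds almost surely for the rescaled sample for all large $n$. We fix a sample for which Theorem~\ref{thm:hj} and countably many such properties hold. They are Lemma~\ref{lem:thin}(a) for the boxes $NB$ with $B$ rational, Lemma~\ref{lem:thin}(b), Lemma~\ref{lem:thin}(c) for integer $R$, and \eqref{eq:azuma} below for rational parameters.

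\emph{Step 1: Subsequential limits.} For fixed $s>0$ and large $N$, every location is $sN$-typical, by Lemma~\ref{lem:thin}(b) applied to singletons. Taking $x=N\bar x$ and $R=sN$ in Lemma~\ref{lem:flat}, and letting $N\to\infty$, shows that $u$ is differentiable at $\bar x$ with $C_d\nabla u(\bar x)=\bar p$. By Rademacher's theorem this applies almost everywhere on every $\Sigma_\theta$.

Let $\mu_{n,k}=N^{1-d}\sum_{X\in\F_k}\delta_X$. Our main claim is that, along any subsequence,
\begin{equation}\label{eq:claim}
k_n/(C_dN)\to\theta\quad\Longrightarrow\quad\mu_{n,k_n}\to\mu_\theta\text{ weakly}.
\end{equation}
By Lemma~\ref{lem:thin}(a) the masses are bounded. We may thus assume that $\mu_{n,k_n+m}\to\mu^m$ for every $m\in\Z$, where fronts of nonpositive index are empty. The same lemma gives
\begin{equation}\label{eq:box}
\mu^m(B)\le C\vol(B)^{1-1/d}\qquad\text{for every box }B.
\end{equation}
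So $\mu^m$ does not charge the boundary of the unit cube, and by Theorem~\ref{thm:hj} it is carried by $\Sigma_\theta$. Since $T_\theta$ is locally Lipschitz, \eqref{eq:box} shows that the projection of $\mu^m$ to $\Omega_\theta$ has a locally bounded density $\rho_m$. We must show that $\rho_0=f/(C_du_{x_d})$ almost everywhere.

Let $\bar y$ be a point of differentiability of $T_\theta$ and a Lebesgue point of every $\rho_m$. Define $\bar x,\bar p$ as in Lemma~\ref{lem:flat}, and let constants depend on $\bar x$. Given a neighborhood $O$ of $\bar x$, let $E\subset\Omega_\theta$ be a closed rational cube containing $\bar y$, so small that the graph of $T_\theta$ over $E$ lies in the interior of $O$. For large $N$, all locations over $NE$ whose depth is within a fixed distance of $k_n$ lie in $NO$.

We will tile $NE$ by cubes of a fixed side, and call the set of locations over a tile a \emph{column}. Tiles crossing the boundary of $NE$ can be ignored, since the limit measures have densities. Given $R$ and a bounded range of depths near $k_n$, call a column \emph{typical} if it contains an $R$-typical location whose depth is in that range. For large $N$:
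\begin{quote}
($\dagger$) The bases of the other columns have total area at most $CR^{-1/4}N^{d-1}$, and each front in the range has at most $(\log R)^{-1/2}N^{d-1}$ points in those columns.
\end{quote}
The second assertion is Lemma~\ref{lem:thin}(c). For the first, take $k$ in the range. The graph of the nonincreasing function $y\mapsto\min\{t:U(y,t)\ge k\}$ is thin, and $U=k$ on it. Apply Lemma~\ref{lem:thin}(b) and project.

\emph{Step 2: $\rho_m\le\rho_{m-1}$.} Let $k=k_n+m$, and use the range of depths $\{k-1,k\}$. Fix $\eps>0$, take $\delta$ from Proposition~\ref{prop:local}, and let $\delta'\le\delta/4$ be small. In this step we multiply the $i$th coordinate by $p_i$, where $p$ is a rational vector close to $\bar p$, and keep the same notation. If $p$ is close enough and $O$ is a small enough rational box, the intensity on $NO$ is within a factor $1\pm\delta'$ of $C_d^{-d}$. Let $\ell$ be a large integer and $R$ a suitable fixed multiple of $\ell$. By Lemma~\ref{lem:flat} and \eqref{eq:good}, within distance $10\ell$ of an $R$-typical $x\in NO$ we have
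\begin{equation}\label{eq:near}
\Big|U(z)-U(x)-\sum_i(z_i-x_i)\Big|\le\delta'\ell,\qquad
\Big|G(a,b)-d\prod_i(b_i-a_i)^{1/d}\Big|\le\delta'\ell.
\end{equation}

Put $\ell'=\ell/(20d)$ and use the tiles $y_0+(-\ell',0]^{d-1}$ with $y_0\in\ell'\Z^{d-1}$. For each column let $s$ be the first time in $\ell'\Z$ at which $U(y_0,s)\ge k-3\ell/2$. Call the column \emph{active} if $s$ exists, the box
\[B=\big(y_0+(-5\ell,0]^{d-1}\big)\times(s,s+2\ell]\]
lies in $NO$, and for every $y$ in the tile the function $h_y=U(y+\cdot\,,s)-U(y,s)$ and the integer $k-1-U(y,s)$ satisfy the hypotheses of Proposition~\ref{prop:local}. This is determined by the points up to time $s$.

For an active column let $L_y$ be the largest score of Section~\ref{sec:local}, computed with the data $h_y$ and with origin at $(y,s)$. Put $\widetilde U(y,s+t)=U(y,s)+L_y(t)$. Among the points of the column with times in $(s+\ell,s+2\ell]$, let $Z_j$ count those with $\widetilde U=j$. Set
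\[Y=\max\{Z_k-Z_{k-1},-C_1\ell^{d-1}\}.\]

Consider $Y$ for the Poisson process, conditionally on the points up to time $s$. It depends only on the points in $B$, where the intensity is within $O(\ell/N)$ of a constant $\kappa$. Adding a point at $z$ raises $\widetilde U(z)$ by one. So by the Mecke formula, as $N\to\infty$,
\[\E Z_j=\kappa\int_{\text{tile}}\int_\ell^{2\ell}\P\big(L_y(t)=j-1-U(y,s)\big)\,dt\,dy+o(1).\]
Proposition~\ref{prop:local} gives $\E(Z_k-Z_{k-1})\le C\eps\ell^{d-1}$.

We check that the truncation in $Y$ is harmless. By \eqref{eq:conc} and the argument of Lemma~\ref{lem:reg}, with overwhelming probability in $\ell$ all optimal paths for $L_y(t)$, with $y$ in the tile and $\ell\le t\le2\ell$, start within distance $3\ell$ of $y$. Such a path can be extended to any larger point of the column, so the points counted by $Z_{k-1}$ form a thin set. Lemma~\ref{lem:thin}(a) and the Cauchy--Schwarz inequality now show that, for a large constant $C_1$, truncation changes the mean by a quantity tending to zero as $\ell\to\infty$. Thus $\E Y\le C\eps\ell^{d-1}$ for large $\ell$ and $N$.

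Split the pairs $(y_0,s)$ into finitely many classes modulo $5\ell$. In one class the boxes $B$ are disjoint. Reveal them in increasing order of $s$, first revealing all points up to time $s$. The centered variables $Y$ of the active columns are then martingale differences. At most $CN^{d-1}$ columns are active, and each $|Y|$ is bounded by a Poisson variable of mean $C\ell^d$. The exponential martingale inequality gives, with overwhelming probability,
\begin{equation}\label{eq:azuma}
\sum_{\text{active columns}}Y\le C\eps|E|N^{d-1}\qquad\text{for all }k\le n.
\end{equation}

Return to the fixed sample and consider a typical column. By \eqref{eq:near} it is active, and all its points of depth $k-1$ or $k$ have times in $(s+\ell,s+2\ell]$. Moreover $\widetilde U=U$ in the column at these times. To see this, interpolate a longest chain below such a location $z=(y,t)$ linearly. Follow it backwards until it leaves $(y+(-4\ell,0]^{d-1})\times(s,t]$, at a location $z-\zeta$. Then $U(z)=U(z-\zeta)+G(z-\zeta,z)$, so \eqref{eq:near} gives $\Delta(\zeta)\le3\delta'\ell$. An exit through a side would have $\|\zeta\|=4\ell$ and $\zeta_d\le2\ell$, hence $\Delta(\zeta)\ge c\ell$. So for small $\delta'$ the chain exits at time $s$, and $\widetilde U(z)\geq U(z)$. The reverse inequality follows by concatenating chains.

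In a typical column, therefore, the number of points of depth $k$ minus the number of depth $k-1$ is at most $Y$. For the remaining columns we use ($\dagger$) and $Y\ge-C_1\ell^{d-1}$. Letting $N\to\infty$ in \eqref{eq:azuma} gives
\[\int_E(\rho_m-\rho_{m-1})\le C\eps|E|+CR^{-1/4}+(\log R)^{-1/2}.\]
Let $\ell\to\infty$, then shrink $E$ to $\bar y$, then let $\eps\to0$. We conclude that $\rho_m\le\rho_{m-1}$ almost everywhere, for all $m$.

\emph{Step 3: Averages over consecutive fronts.} We return to the original coordinates. Fix $\delta>0$, and take $O$ from Lemma~\ref{lem:flat}, so small that $|f-f(\bar x)|\le\delta$ on $O$. Let $M$ be a large integer and let $k$ be either $k_n$ or $k_n-M$. Use tiles of side $M$, the range of depths $[k,k+M]$, and $R=AM$, where $A$ is a large integer depending on $\bar p$.

In a typical column, Lemma~\ref{lem:flat} and the monotonicity of $U$ show that the set $\{k<U\le k+M\}$ contains a slab normal to $\bar p$ and is contained in another, both of vertical thickness $(1+O(\delta))M/\bar p_d$. Approximate these slabs by unions of boxes, using a number of boxes that does not depend on $M$. By the second line of \eqref{eq:good}, for large $M$ the column holds $(f(\bar x)/\bar p_d+O(\delta))M^d$ points of depths $k+1,\dots,k+M$.

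Sum over the columns, use ($\dagger$), and let $N\to\infty$. Both
\[\int_E\frac1M\sum_{m=1}^M\rho_m\qquad\text{and}\qquad\int_E\frac1M\sum_{m=1-M}^0\rho_m\]
equal $(f(\bar x)/\bar p_d+O(\delta))|E|$, up to an error that vanishes as $M\to\infty$. By Step 2, $\int_E\rho_0$ lies between them. Let $M\to\infty$, shrink $E$ to $\bar y$, and let $\delta\to0$. We get
\[\rho_0(\bar y)=\frac{f(\bar x)}{\bar p_d}=\frac{f(\bar x)}{C_du_{x_d}(\bar x)}.\]
This proves \eqref{eq:claim}. In particular $\mu_\theta$ is finite and satisfies \eqref{eq:box}.

\emph{Step 4: Uniformity.} Let $\theta_j\to\theta$. By \eqref{eq:claim} we can choose $n_j\uparrow\infty$ and $k_j$ such that $k_j/(C_dn_j^{1/d})$ is within $1/j$ of $\theta_j$, and $\mu_{n_j,k_j}$ is within $1/j$ of $\mu_{\theta_j}$ in a metric for weak convergence. Applying \eqref{eq:claim} again gives $\mu_{\theta_j}\to\mu_\theta$.

If the uniform limit in the theorem failed, it would fail along some sequence $k_n$. For large $n$ both measures vanish when $k_n/(C_dN)>u(\one)+1$. We could therefore assume that $k_n/(C_dN)$ converges, contradicting \eqref{eq:claim} and continuity.
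\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By \eqref{eq:box}, $\mu_\theta$ charges no hyperplane $\{y_i=a\}$. So if $x^n\to x$ and finite measures $\nu_n$ converge weakly to $\mu_{u(x)}$, then
\[\nu_n\{y:y_i\le x^n_i\text{ for all }i\in S\}\to v(x).\]
Taking $\nu_n=\mu_{u(x^n)}$ shows that $v$ is continuous. Next let $x^n$ be one of $X_1,\dots,X_n$ and take $\nu_n=\mu_{n,U_n(x^n)}$. Theorem~\ref{thm:hj} and \eqref{eq:claim} give $N^{1-d}V_n(x^n)\to v(x)$ along any subsequence on which $x^n\to x$. Compactness yields uniform convergence. The statements about $w$ follow because the mass of $\mu_\theta$ is continuous and positive for $0<\theta<u(\one)$.
\end{proof}

\section{Conclusion}

For positive Lipschitz densities in any dimension $d\ge2$, the solution of the Hamilton--Jacobi equation determines, on the scale $n^{1-1/d}$, the size of each Pareto front and the distribution of its points. Ranks within a front can then be computed by integrating along a level set. Three questions remain open here.

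\begin{enumerate}
\item The window in Lemma~\ref{lem:fam} is found by a pigeonhole argument over many scales, and we obtain no rate of convergence.
\item The planar conjecture in~\cite{aco} was posed for continuous densities. Our proof uses positivity and a quantitative modulus of continuity, in Lemmas~\ref{lem:u} and~\ref{lem:flat}, and does not cover that generality.
\item For $d\ge3$, the paper~\cite{aco} proposes a different ranking within a front: delete the coordinate $x_i$ and apply nondominated sorting again. The equation suggested there is the Hamilton--Jacobi equation on a level set with density $f/u_{x_i}$. Theorem~\ref{thm:main} proves that this is the projected density of each front, up to the factor $C_d$. It does not prove the equation, because the points of a front are dependent and their longest chains may be sensitive to that dependence.
\end{enumerate}

\end{document}
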